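\documentclass{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\frb}{\mathfrak{b}}
\newcommand{\rD}{\mathrm{D}}
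\newcommand{\mrGamma}{\mathring{\Gamma}}
\newcommand{\Two}{\mathrm{I\!I}}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[A codimension bound for submersions and metric operators]{A sharp codimension bound for realizing generic metrics by submersions and metric operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that passing to a quotient does not reduce the codimension needed to realize a generic Riemannian metric. Let $\mathcal{B}$ be a manifold of dimension $n\geq 2$ with a generic smooth metric. If a smooth submanifold of a Euclidean space, or of any homogeneous Riemannian manifold, has a smooth Riemannian submersion onto an open subset of $\mathcal{B}$, then its codimension is at least $n(n-1)/2$, whatever the dimension of the fibers. In particular, $\mathcal{B}$ is nowhere a local quotient of a homogeneous space. We prove the same bound for a submanifold of a Euclidean space whose metric is given by a metric operator in the sense of Nguyen, provided the projected directional derivative is its Levi-Civita connection and the submersion is trivial or is a quotient by isometries that extend to affine maps. Thus no affine immersion in a space of dimension less than $n(n+1)/2$ induces the Levi-Civita connection of a generic metric. The bounds also hold for generic analytic metrics, where they are attained locally by the Janet--Cartan theorem.
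\end{abstract}
\maketitle

\section{Introduction}
By the Janet--Cartan theorem, an analytic Riemannian manifold $\cB$ of dimension $n$ has local isometric embeddings in a Euclidean space with codimension $n(n-1)/2$, and a count of Taylor coefficients shows that a generic metric needs this codimension. In \cite{Nguyen}, Nguyen develops a calculus that relaxes the notion of an isometric embedding in two ways. The metric of a submanifold $\cM$ of a Euclidean space $\cE$ may be given by a positive-definite operator $\sfg$ on $\cE$ depending on the point of $\cM$, the \emph{metric operator}. Also, $\cB$ may be the base of a Riemannian submersion $\qq:\cM\to\cB$ instead of being $\cM$ itself. The tuple $(\cM,\qq,\cB,\sfg,\cE)$ is a \emph{submersed ambient structure}. If $\Pi$ is the $\sfg$-orthogonal projection to the tangent bundle, the Levi-Civita connection of $\cM$ is
\begin{equation}\label{eq:mr}
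\nabla_XY=\Pi\,\rD_XY+\mrGamma(X,Y),
\end{equation}
where the tensor $\mrGamma$ is built from the derivatives of $\sfg$.

Every metric is given by a metric operator on any differentiable embedding, so the codimension can be small. The price is the term $\mrGamma$. When it vanishes, as in the examples of spheres, orthogonal groups, flag manifolds and Grassmann manifolds in \cite{Nguyen}, the connection and the curvature are computed from projections alone. We ask how small the codimension can be if $\mrGamma$ is to vanish.

For special metrics, each of the two relaxations saves many dimensions. The projective space $\mathbb{CP}^l$ is a quotient of a hypersurface of $\R^{2l+2}$, while no open subset of it embeds isometrically in $\R^{4l-3}$ \cite{AK}. The hyperboloid model realizes hyperbolic $n$-space in $\R^{n+1}$ with $\mrGamma=0$, while a local isometric embedding needs $\R^{2n-1}$ \cite{Cartan19}. We show that for a generic metric, neither relaxation saves a single dimension. Throughout, $n\geq2$, all maps are smooth, and generic means belonging to a residual set.

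Our first result concerns \emph{submersions}. For a generic metric on $\cB$, if $\cM\subset\cE$ has the induced metric and admits a Riemannian submersion onto an open subset of $\cB$, then
\begin{equation}\label{eq:main}
\dim\cE-\dim\cM\geq \frac{n(n-1)}{2}.
\end{equation}
There is no assumption on the fibers. They can have any dimension, and they need not be complete or be orbits of a group. The space $\cE$ can be replaced by any homogeneous Riemannian manifold, or by any smooth Riemannian manifold chosen before the metric of $\cB$. Already the case of codimension zero is of interest: a generic metric, for instance a generic metric of positive curvature on a sphere, is not even locally a Riemannian quotient of a homogeneous space of any dimension.

Our second result concerns \emph{metric operators}. For a generic metric on $\cB$, inequality (\ref{eq:main}) holds for every metric operator with $\mrGamma=0$, if $\qq$ is the identity or, more generally, if the vertical spaces are spanned by Killing fields of $\cM$ that extend to affine vector fields on $\cE$. Quotients by linear groups of isometries, as in the examples above, are of this kind. When $\qq$ is the identity, this says that inducing only the Levi-Civita connection of a generic metric, with a transversal bundle of our choice, takes the full Janet dimension $n(n+1)/2$.

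These are the two parts of Theorem \ref{theo:main}. Both hold for generic analytic metrics as well, and for those they are sharp for every fiber dimension. In Theorem \ref{theo:pde} we show that, in a Euclidean space of given dimension, the obstruction has finite order: a metric realized in one of these two ways with smaller codimension satisfies a universal polynomial differential equation. Example \ref{ex:horizontal} shows that the condition $\mrGamma=0$ cannot be weakened to the vanishing of its horizontal part, which can always be arranged locally in codimension zero.

The classical count gives neither result. With fibers of dimension $k$, the embedding has on the order of $r^{n+k}$ Taylor coefficients of degree at most $r$, and the metric of $\cB$ only on the order of $r^n$. Comparing the numbers of equations and unknowns is not enough either, since the right-hand sides are constant along the fibers. For example, the $k$ equations $\partial u/\partial y_b=\gamma_b(x)$ in one unknown are solvable for all $\gamma_b$. Remark \ref{rem:model} shows that this phenomenon occurs for linear equations of the very form obtained by linearizing our problem. We rule it out by linearizing a second equation, which says that the second fundamental form is degenerate on a horizontal hyperplane. With a metric operator the difficulty is that the embedding no longer determines the metric (Example \ref{ex:free}). There we show that each free function gained by the metric is lost by the embedding.

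\section{Related works}
The local embedding theorem is due to Janet \cite{Janet} and Cartan \cite{Cartan27}. The lower bound for generic metrics is proved by counting jets, see Gromov and Rokhlin \cite{GR}. It is the case of (\ref{eq:main}) in which $\qq$ is the identity and $\sfg$ is constant, and it is the closest earlier result we know. For smooth metrics, local embeddings exist with $n$ additional dimensions \cite{GR}; the survey \cite{HL} describes later progress. The first variation formula (\ref{eq:first}) is the horizontal version of the formula used by Nash \cite{Nash}. The role of the second fundamental form restricted to a hyperplane goes back to Janet and Cartan, see also \cite{BBG}.

Ambient structures and the tensor $\mrGamma$ are taken from \cite{Nguyen}, which builds on \cite{EAS} and does not discuss bounds on the dimension. An embedding with $\mrGamma=0$ is an affine immersion of $(\cM,\nabla)$ in the sense of Nomizu and Pinkall \cite{NP}. The realization of general affine connections by submanifolds was studied by Galvani \cite{Galvani}.

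Riemannian submersions from a given total space have been studied mainly for space forms and Lie groups, see \cite{GW}. Kerin and Shankar \cite{KS} found submersions from simple compact Lie groups that are not quotients by group actions, so it is a real restriction to assume that the fibers are orbits. Lebedeva, Petrunin and Zolotov \cite{LPZ} characterize the images of subsets of a Hilbert space under submetries by comparison inequalities. They use the distance of the Hilbert space, not the induced length metric. Hu \cite{Hu} counts the degrees of freedom of general Riemannian submersions. We have not found either part of Theorem \ref{theo:main} in the literature.

Measuring the generality of a solution by the growth of transcendence degrees is Kolchin's idea \cite{Kolchin}, and computing this growth from a linearized module is Johnson's \cite{Johnson}. Proposition \ref{prop:mult} is a form of the standard additivity of multiplicities for modules over rings of differential operators \cite{Bjork}. We include proofs of the versions we need.

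\section{Notations}
The base $\cB$ has dimension $n\geq 2$, the fibers have dimension $k\geq0$, and $\cM$ has dimension $m=n+k$ and codimension $c$ in an ambient space of dimension $N=m+c$. We set $s=n(n+1)/2$. Manifolds are second countable. The metrics of $\cB$ and $\cM$ are denoted by $g$ and $G$. Coordinates are $x=(x_1,\dots,x_n)$ on $\cB$, $(x,y)$ on $\cM$ with $y=(y_1,\dots,y_k)$, and $z=(z_1,\dots,z_N)$ on the ambient space. The indices $i,j$ refer to $x$, the indices $b,b'$ to $y$, and $\mu,\kappa,\sigma$ to all $m$ coordinates, with $x$ listed first. We write $f_\mu=\partial_\mu f$ and $f_{\mu\kappa}=\partial_\mu\partial_\kappa f$. By $\Sym_m(F)$ we denote the symmetric $m\times m$ matrices over a field $F$, and $a\odot u=au^{\sfT}+ua^{\sfT}$.

By $R$ we denote an ordered field and by $K$ a subfield. Only Theorem \ref{theo:pde} needs $R\neq\R$. We set $\cO=R[[x,y]]$, with field of fractions $F$. The ring $F[\partial_x,\partial_y]$ of linear differential operators is denoted by $\cD$, and $\cD_r$ consists of the operators of order at most $r$, with $\cD_r=0$ for $r<0$. The associated graded ring is the polynomial ring $F[\xi,\eta]$, where $\xi_i$ and $\eta_b$ are the symbols of $\partial_{x_i}$ and $\partial_{y_b}$. We denote by $\pp$ the prime ideal generated by the $\eta_b$, which is zero if $k=0$. Its residue field is $F(\xi)$.

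\section{Functional dimension of a formal metric}
\subsection{Variations and their symbols}
We first give a meaning to the number of functions of $n$ variables on which a single metric depends.

\begin{definition}
Let $g$ be a symmetric $n\times n$ matrix over $R[[x]]$, and let $t_r(g/K)$ be the transcendence degree over $K$ of the set of its coefficients of degree at most $r$. The \emph{functional dimension} of $g$ over $K$ is
$$\fd(g/K)=\limsup_{r\to\infty}\frac{n!}{r^n}\,t_r(g/K).$$
\end{definition}
There are $s\binom{n+r}{n}$ such coefficients, so $\fd(g/K)\leq s$. Adjoining finitely many elements to $K$ changes $t_r$ by a bounded amount and leaves $\fd(g/K)$ unchanged.

Let $\Delta$ be the set of derivations of $R$ that vanish on $K$. Each $\delta\in\Delta$ acts on $\cO$ coefficient by coefficient, and extends to a derivation of $F$ commuting with all $\partial_\mu$. Let $\Omega$ be the left $\cD$-module of all maps from $\Delta$ to $F$. The \emph{variation} of $a\in F$ is the element $\dot a:\delta\mapsto\delta a$ of $\Omega$. The map $a\mapsto\dot a$ is a derivation, commutes with all $\partial_\mu$, and vanishes on $K[[x,y]]$. If $\psi\in K[[z]]$ and $f\in\cO^N$ with $f(0)=0$, then the chain rule holds: the variation of $\psi(f)$ is $(d\psi)(f)\dot f$. Indeed this is true for polynomials, and each coefficient of either side involves only finitely many terms of $\psi$.

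\begin{lemma}\label{lem:trdeg}
We have $t_r(g/K)\leq\dim_F\sum_{i,j}\cD_r\dot g_{ij}$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_t$ be derivatives of order at most $r$ of entries of $g$ whose values at $0$ are algebraically independent over $K$. As the characteristic is zero, there are $\delta_1,\dots,\delta_t\in\Delta$ such that the matrix $(\delta_pa_q)$ is the identity at $0$. Its determinant is then nonzero in $F$, so $\dot a_1,\dots,\dot a_t$ are linearly independent over $F$.
\end{proof}

Given finitely many elements $u_p\in\Omega$ with integer \emph{weights} $w_p\geq0$, we set
\begin{equation}\label{eq:filt}
W_r=\sum_p\cD_{r-w_p}u_p,\qquad W=\bigcup_rW_r,\qquad P=\bigoplus_rP_r,\quad P_r=W_r/W_{r-1}.
\end{equation}
Then $P$ is a graded $F[\xi,\eta]$-module, generated by the classes of the $u_p$ in $P_{w_p}$. We denote by $P_\pp$ its localization at $\pp$.

\begin{proposition}\label{prop:mult}
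Assume all $\dot g_{ij}$ belong to $W$ and $\pp P_\pp=0$, so that $P_\pp$ is a vector space over $F(\xi)$. Then $\fd(g/K)\leq\dim_{F(\xi)}P_\pp$.
\end{proposition}
\begin{proof}
Let $W'=\sum\cD\dot g_{ij}$ and $W'_r=W'\cap W_r$. The graded module $P'=\bigoplus W'_r/W'_{r-1}$ is a submodule of $P$, hence finitely generated. Let $u\in W'_r$. Since $\partial_{y_b}\dot g_{ij}=0$, the element $u$ is an $F$-linear combination of finitely many $x$-derivatives of the $\dot g_{ij}$, and the $F$-span of these derivatives is stable under the $\partial_{y_b}$. So all $y$-derivatives of $u$, of all orders, lie in one space $W_{r'}$, and the class of $u$ in degree $r$ is annihilated by $\pp^l$ once $r+l>r'$. It follows that a power of $\pp$ annihilates $P'$.

Therefore $P'$ is a finitely generated graded $F[\xi]$-module. Moreover $P'_\pp=F(\xi)\otimes_{F[\xi]}P'$, because every polynomial outside $\pp$ is invertible in $F(\xi)[\eta]/(\eta)^l$. As $P'_\pp\subset P_\pp$, the rank $\ell$ of $P'$ over $F[\xi]$ is at most $\dim_{F(\xi)}P_\pp$. The Hilbert polynomial of $P'$ gives $\dim_FW'_r=\ell r^n/n!+O(r^{n-1})$. If all $\dot g_{ij}$ lie in $W_{r_0}$, then $\sum\cD_r\dot g_{ij}\subset W'_{r+r_0}$, and we conclude by Lemma \ref{lem:trdeg}.
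\end{proof}

\subsection{Formal submersions}
Let $f$ be an immersion of $\cM$ in a coordinate chart of the ambient space, and $\qq:(\cM,G)\to(\cB,g)$ a Riemannian submersion. Fix a point of $\cM$, center the coordinates $z$ at its image under $f$, and take any coordinates $x$ centered at its image under $\qq$. After a permutation of the $z$, the first $k$ components of $f$ restrict to coordinates on the fiber. We call them $y$, and use $(x\circ\qq,y)$ as coordinates on $\cM$. The Taylor series of $f,G,g$ then satisfy the following definition with $R=\R$.

\begin{definition}\label{def:formal}
A \emph{formal submersion} of codimension $c$ is a triple $(f,G,g)$, where
\begin{itemize}
\item $f\in\cO^N$, $f(0)=0$, the $f_\mu(0)$ are linearly independent, and $f^b=y_b$ for $1\leq b\leq k$;
\item $G$ is a symmetric $m\times m$ matrix over $\cO$, positive-definite at $0$;
\item $g$ is an $n\times n$ matrix over $R[[x]]$ with $g_{ij}=G(e_i,e_j)$, where
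$$e_i=\sum_\mu e_i^\mu\partial_\mu=\partial_{x_i}+\sum_b\theta_i^b\partial_{y_b}$$
is determined by $G(e_i,\partial_{y_b})=0$ for all $b$.
\end{itemize}
\end{definition}
The $e_i^\mu$ and $g_{ij}$ are rational functions over $\Q$ of the entries of $G$. We denote by $T\subset F^N$ the $F$-span of the $f_\mu$. Note that $\dot f^b=0$ for $b\leq k$.

\section{Submersions from a submanifold with the induced metric}
Let $\sfg$ be a symmetric $N\times N$ matrix over $K[[z]]$, positive-definite at $0$, and put $\langle u,v\rangle=u^{\sfT}\sfg(f)v$. We call a formal submersion \emph{isometric over $K$} if $G_{\mu\kappa}=\langle f_\mu,f_\kappa\rangle$ for such a $\sfg$, and we assume this in the present section.

If $v\in\cO^N$ is nonzero and $v_0\in R^N$ is its lowest coefficient in a monomial order, then the lowest coefficient of $\langle v,v\rangle$ is $v_0^{\sfT}\sfg(0)v_0>0$. Hence the form is nondegenerate on every subspace of $F^N$. We have an orthogonal decomposition
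$$F^N=V\oplus H\oplus Q,$$
where $V$ is spanned by the $\partial_{y_b}f$, $H$ is spanned by the $e_if$, and $Q=T^\perp$ has dimension $c$. Let $\Gamma_\sfg$ be the Christoffel function of $\sfg$, evaluated at $f$. For a vector $v$ with $N$ components, write $\nabla_iv=e_iv+\Gamma_\sfg(e_if,v)$. We set
$$B_{ij}=\tfrac12(\nabla_ie_jf+\nabla_je_if),$$
and denote by $\Two_{ij}$ the component of $B_{ij}$ in $Q$. This is the second fundamental form evaluated on the horizontal fields $e_i$ and $e_j$.

\begin{lemma}\label{lem:first}
We have $B_{ij}\in H\oplus Q$. With $X_i=\langle\dot f,e_if\rangle\in\Omega$,
\begin{equation}\label{eq:first}
\dot g_{ij}=e_iX_j+e_jX_i-2\langle\dot f,B_{ij}\rangle.
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta$ be an element of $\Delta$ or one of the $\partial_{y_b}$. In both cases $\delta$ commutes with the $\partial_\mu$ and obeys the chain rule, so $v\mapsto\delta v+\Gamma_\sfg(\delta f,v)$ is compatible with $\langle\,,\rangle$, and
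$$\delta(e_if)+\Gamma_\sfg(\delta f,e_if)=\nabla_i\delta f+\sum_b(\delta\theta_i^b)\,\partial_{y_b}f.$$
The last sum is orthogonal to $H$. Applying $\delta$ to $g_{ij}=\langle e_if,e_jf\rangle$ gives
\begin{align*}
\delta g_{ij}&=\langle\nabla_i\delta f,e_jf\rangle+\langle\nabla_j\delta f,e_if\rangle\\
&=e_i\langle\delta f,e_jf\rangle+e_j\langle\delta f,e_if\rangle-2\langle\delta f,B_{ij}\rangle.
\end{align*}
For $\delta\in\Delta$ this is (\ref{eq:first}). For $\delta=\partial_{y_b}$ it reduces to $\langle\partial_{y_b}f,B_{ij}\rangle=0$, which is the skew-symmetry of O'Neill's tensor \cite{ONeill}.
\end{proof}

\begin{theorem}\label{theo:iso}
Let $(f,G,g)$ be a formal submersion of codimension $c$, isometric over $K$. Let $\rho$ be the dimension of the $F$-span $Q'$ of the $\Two_{ij}$ with $i,j\leq n-1$. Then
$$\fd(g/K)\leq n+\rho\leq n+c.$$
\end{theorem}
\begin{proof}
If $\rho=n(n-1)/2$ then $n+\rho=s$ and there is nothing to prove, so assume $\rho<n(n-1)/2$. In (\ref{eq:filt}), take the $X_i$ with weight $0$ and the components of $\dot f$ with weight $1$. Denote their classes by $\bar X_i\in P_0$ and $\phi\in F^N\otimes P_1$.

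Since $X_i\in W_0$, we have $\langle\phi,e_if\rangle=0$ in $P_1$. Thus $\phi=\sum_b\partial_{y_b}f\otimes v_b+\nu$ with $v_b\in P_1$ and $\nu\in Q\otimes P_1$. The first $k$ components of this equation read $0=v_b+\nu^b$. Hence $P$ is generated by the $\bar X_i$ and the components of $\nu$. Let $\zeta_i=\xi_i+\sum_b\theta_i^b\eta_b$ be the symbol of $e_i$, and note $\zeta_i\equiv\xi_i$ modulo $\pp$. By Lemma \ref{lem:first}, $\dot g_{ij}$ belongs to $W_1$, and its class in $P_1$ is
\begin{equation}\label{eq:symbol}
\gamma_{ij}=\zeta_i\bar X_j+\zeta_j\bar X_i-2\langle\nu,\Two_{ij}\rangle.
\end{equation}
From $\partial_{y_b}\dot g_{ij}=0$ we get $\pp\gamma_{ij}=0$.

We now use the assumption on $\rho$. There is a nonzero $\tau\in\Sym_{n-1}(F)$ with $\sum\tau^{ij}\Two_{ij}=0$. The vector $C_{ij}=\sum e_i^\mu e_j^\kappa(f_{\mu\kappa}+\Gamma_\sfg(f_\mu,f_\kappa))$ is congruent to $\Two_{ij}$ modulo $T$, so
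\begin{equation}\label{eq:degenerate}
\sum_{i,j\leq n-1}\tau^{ij}C_{ij}=\sum_\mu a^\mu f_\mu
\end{equation}
for some $a^\mu\in F$. Let $\lambda\in Q$ be orthogonal to $Q'$. Take the variation of (\ref{eq:degenerate}), then the scalar product with $\lambda$. The terms containing $\dot\tau^{ij}$ and $\dot a^\mu$ drop out, because $\lambda$ is orthogonal to $T$ and to $C_{ij}$ for $i,j\leq n-1$. The variations of $f_\mu$, of $e_i^\mu$ and of $\Gamma_\sfg(f_\mu,f_\kappa)$ involve only $\dot f$ and its first derivatives, so their components lie in $W_2$. What remains is
$$\sum\tau^{ij}e_i^\mu e_j^\kappa\langle\lambda,\partial_\mu\partial_\kappa\dot f\rangle\in W_2.$$
In $P_3$ this says $(\sum\tau^{ij}\zeta_i\zeta_j)\langle\lambda,\nu\rangle=0$. The first factor is congruent to the nonzero polynomial $\sum\tau^{ij}\xi_i\xi_j$ modulo $\pp$, so $\langle\lambda,\nu\rangle=0$ in $P_\pp$. As $\lambda$ was arbitrary, the image of $\nu$ lies in $Q'\otimes P_\pp$. Hence $P_\pp$ is generated by $n+\rho$ elements, the $\bar X_i$ and the coordinates of $\nu$ in a basis of $Q'$.

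By (\ref{eq:symbol}), the $\gamma_{ij}$ are obtained from these generators by the matrix of
$$F^n\oplus Q'\to\Sym_n(F),\qquad(u,v)\mapsto\zeta\odot u-2(\langle v,\Two_{ij}\rangle)_{i,j},$$
whose entries are polynomials in $\zeta$. This map is injective for $\zeta=(0,\dots,0,1)$. Indeed, if $(u,v)$ is in the kernel, the entries with $i,j\leq n-1$ show that $v\in Q'$ is orthogonal to $Q'$, so $v=0$, and then $u=0$. Thus some minor of size $n+\rho$ is a nonzero polynomial in $\zeta$, and it does not belong to $\pp$. By Cramer's rule, $P_\pp$ is also generated by the $\gamma_{ij}$. Therefore $\pp P_\pp=0$ and $\dim_{F(\xi)}P_\pp\leq n+\rho$, and Proposition \ref{prop:mult} applies.
\end{proof}

\begin{remark}\label{rem:model}
The form of (\ref{eq:first}) alone does not give the bound. Let $n=2l$, let $J$ be the standard complex structure of $\R^n$, and let $\omega^1,\dots,\omega^k$ be a basis of the antisymmetric matrices commuting with $J$. Take $e_i=\partial_{x_i}+\frac12\sum\omega^b_{ji}x_j\partial_{y_b}$, so that $[e_i,e_j]=\sum\omega^b_{ij}\partial_{y_b}$. For $u=\sum y_bu_b(x)$ and $X_i=\sum_jJ_{ij}e_ju$, we find
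$$(e_iX_j+e_jX_i)_{i,j}=[J,\Sigma]-\sum_bu_b(x)J\omega^b,$$
where $\Sigma$ is the symmetric part of $(e_ie_ju)$. The first term anticommutes with $J$, and the second is an arbitrary symmetric matrix function of $x$ commuting with $J$. So the linear equations $\gamma_{ij}(x)=e_iX_j+e_jX_i-2\langle\nu,\Two_{ij}\rangle$ are solvable for all $\gamma$ if the components of $\Two$ span the symmetric matrices anticommuting with $J$. This takes only $l(l+1)$ components, about half of $n(n-1)/2$. It is the variation of (\ref{eq:degenerate}) that excludes such a saving in the nonlinear problem.
\end{remark}

\section{Metric operators whose projection gives the Levi-Civita connection}
Let $f$ be the inclusion of $\cM$ in $\cE=\R^N$, let $\Gamma_{\mu\kappa}^\sigma$ be the Christoffel symbols of the metric $G$ given by a metric operator, and set
$$\alpha_{\mu\kappa}=f_{\mu\kappa}-\sum_\sigma\Gamma_{\mu\kappa}^\sigma f_\sigma.$$
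By (\ref{eq:mr}), $\mrGamma=0$ if and only if $\Pi\alpha_{\mu\kappa}=0$ for all $\mu,\kappa$. Conversely, suppose $G$ is a metric for which the $\alpha_{\mu\kappa}$ lie in a bundle complementary to the tangent bundle, that is, $f$ is an affine immersion for the Levi-Civita connection of $G$. Declaring the two bundles orthogonal gives a metric operator for $G$ with $\mrGamma=0$.

\begin{definition}
A submersed ambient structure is \emph{equivariant} if every vertical space is spanned by the values of vertical Killing fields of $\cM$ that are restrictions of affine vector fields on $\cE$.
\end{definition}
This is no condition if $k=0$. It holds if $\qq$ is the quotient by a Lie group of linear maps of $\cE$ that preserves $\cM$ and $G$. We call a formal submersion \emph{affine over $K$} if it has the corresponding two properties:
\begin{enumerate}
\item[(a)] There is an $N\times N$ matrix $\Pi$ over $\cO$ with $\Pi f_\mu=f_\mu$ and $\Pi\alpha_{\mu\kappa}=0$.
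\item[(b)] There are affine maps $A_1,\dots,A_k$ of $K^N$ such that the vector fields $Y_b=\sum_{b'}A_b^{b'}(f)\partial_{y_{b'}}$ are linearly independent at $0$, satisfy $Y_bf=A_b(f)$, and are Killing fields of $G$.
\end{enumerate}
The Taylor series of an equivariant structure with $\mrGamma=0$ are affine over a finitely generated field, generated by the coefficients of the $A_b$.

The comparison between the freedom of the metric and the constraints on the embedding rests on a lemma of linear algebra. Let $\cA$ be the set of nonzero vectors in $\Q^n\times\{0\}\subset F^m$.

\begin{lemma}\label{lem:linalg}
Let $S\subset\Sym_m(F)$ be a subspace of dimension less than $s$. Set $S_0=\sum_{a\in\cA}(S\cap(a\odot F^m))$ and
$$Z_a=\{h\in\Sym_m(F):\ a\odot hv-(a^{\sfT}v)h\in S\text{ for all }v\in F^m\}.$$
Then $\dim Z_a\leq\dim S_0$ for some $a\in\cA$.
\end{lemma}
\begin{proof}
Let $U_a=\{u\in F^m:a\odot u\in S\}$, and let $d$ be the minimum of $\dim U_a$ over $\cA$. Let $\epsilon_1,\dots,\epsilon_n\in\cA$ be the first $n$ standard basis vectors. Deleting the first $i-1$ rows and columns annihilates $\epsilon_j\odot u$ for $j<i$, and annihilates $\epsilon_i\odot u$ only if $u$ is in the span of $\epsilon_1,\dots,\epsilon_{i-1}$. So adding $\epsilon_i\odot U_{\epsilon_i}$ to $\sum_{j<i}\epsilon_j\odot U_{\epsilon_j}$ raises the dimension by at least $d-i+1$. If $d\geq n$, this gives $\dim S\geq s$, which is excluded. Thus $d<n$ and $\dim S_0\geq d(d+1)/2$.

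The space $U_a$ is the kernel of a matrix depending linearly on $a$, so $\dim U_a=d$ for all $a\in\cA$ outside the zero set of a nonzero polynomial. The matrices $aa^{\sfT}$ with $a\in\cA$ span a space of dimension $s$, so $aa^{\sfT}\notin S$ outside the zero set of another nonzero polynomial. We choose $a\in\cA$ where neither vanishes. Then $\dim U_a=d$ and $a\notin U_a$.

Let $L=\{v\in F^m:a^{\sfT}v=0\}$ and $h\in Z_a$. For $v\in L$ we have $hv\in U_a$. So the radical of the bilinear form $h_{|L}$ contains the annihilator of $U_a$ in $L$, which has codimension at most $d$ in $L$. The forms $h_{|L}$ therefore lie in a space of dimension at most $d(d+1)/2$. If $h_{|L}=0$, then $hv\in Fa\cap U_a=0$ for all $v\in L$, hence $h=t\,aa^{\sfT}$ with $t\in F$. Taking $v$ with $a^{\sfT}v=1$ gives $t\,aa^{\sfT}\in S$, so $t=0$. Thus $\dim Z_a\leq d(d+1)/2$.
\end{proof}

\begin{theorem}\label{theo:aff}
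If $(f,G,g)$ is a formal submersion of codimension $c$, affine over $K$, then $\fd(g/K)\leq n+c$.
\end{theorem}
\begin{proof}
We may assume $c<n(n-1)/2$. In (\ref{eq:filt}), take the components of $\dot f$ with weight $0$ and the $\dot G_{\mu\kappa}$ with weight $2$. Denote their classes by $\phi\in F^N\otimes P_0$ and $h_{\mu\kappa}\in P_2$. We have $\dot g_{ij}\in W_2$. The equations in (b) can be solved for the $y$-derivatives. They express $\partial_{y_b}f$ as a rational function over $K$ of $f$, and $\partial_{y_b}G$ as a rational function over $K$ of $f$, the $f_\mu$ and $G$. So the components of $\partial_{y_b}\dot f$ lie in $W_0$ and those of $\partial_{y_b}\dot G$ lie in $W_2$, which means $\pp P=0$. By Proposition \ref{prop:mult}, it suffices to show that the components of $\phi$ and $h$ span a subspace of $P_\pp$ of dimension at most $n+c$ over $F(\xi)$. We put $\xi_\mu=0$ for $\mu>n$, so that the symbol of $\partial_\mu$ acts on $P$ as $\xi_\mu$.

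Let $S\subset\Sym_m(F)$ consist of the matrices $\lambda(\alpha)=(\lambda(\alpha_{\mu\kappa}))$, where $\lambda$ is a linear form on $F^N$. Replacing $\lambda$ by $\lambda-\lambda\circ\Pi$, we may assume $\lambda(T)=0$, so $\dim S\leq c$. The annihilator $S^\perp$ consists of the $\tau\in\Sym_m(F)$ with $\sum\tau^{\mu\kappa}\alpha_{\mu\kappa}=0$. The variation of this equation is
\begin{equation}\label{eq:varalpha}
\sum\dot\tau^{\mu\kappa}\alpha_{\mu\kappa}+\sum\tau^{\mu\kappa}\Big(\partial_\mu\partial_\kappa\dot f-\sum_\sigma\Gamma^\sigma_{\mu\kappa}\partial_\sigma\dot f-\sum_\sigma\dot\Gamma^\sigma_{\mu\kappa}f_\sigma\Big)=0.
\end{equation}
Its tangential part will bound $h$, and its transversal part will bound $\phi$.

By (a), there are linear forms on $F^N$ that are dual to the $f_\sigma$ and vanish on all $\alpha_{\mu\kappa}$. Applying them to (\ref{eq:varalpha}) gives $\sum\tau^{\mu\kappa}\dot\Gamma^\sigma_{\mu\kappa}\in W_2$. Lowering the index and using the formula for the Christoffel symbols, we get in $P_3$
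$$\sum_{\mu,\kappa}\tau^{\mu\kappa}(\xi_\mu h_{\kappa\sigma}+\xi_\kappa h_{\mu\sigma}-\xi_\sigma h_{\mu\kappa})=0\qquad(\tau\in S^\perp,\ 1\leq\sigma\leq m).$$
When $\xi$ is specialized to $a\in\cA$, the solution space of this linear system is $Z_a$. The rank of the system over $F(\xi)$ is at least the rank of any specialization. By Lemma \ref{lem:linalg}, the $h_{\mu\kappa}$ span a subspace of $P_\pp$ of dimension at most $\dim S_0$.

For $a\in\cA$, let $\Lambda_a$ be the space of linear forms $\lambda$ with $\lambda(T)=0$ and $\lambda(\alpha)\in a\odot F^m$. The sum $\Lambda$ of the $\Lambda_a$ maps onto $S_0$, so $\dim\Lambda\geq\dim S_0$. The symmetric matrices $\tau$ supported in the upper left $n\times n$ block and satisfying $\tau a=0$ form a space of dimension $n(n-1)/2>\dim S$. Choose a nonzero one in $S^\perp$. As $a$ is rational, $\dot\tau a=0$ as well. So if we apply $\lambda\in\Lambda_a$ to (\ref{eq:varalpha}), the terms containing $\dot\tau$ and $\dot\Gamma$ drop out, and we get in $P_2$
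$$\Big(\sum\tau^{ij}\xi_i\xi_j\Big)\lambda(\phi)=0.$$
Hence $\lambda(\phi)=0$ in $P_\pp$ for all $\lambda\in\Lambda$. The first $k$ coordinate forms also vanish on $\phi$. They are linearly independent modulo $\Lambda$, since they are linearly independent on $T$. So the components of $\phi$ span a subspace of dimension at most $N-k-\dim S_0$. The two bounds add up to $N-k=n+c$.
\end{proof}

\begin{example}\label{ex:free}
One embedding can serve for many metrics. Let $k=0$ and $1\leq d<n$. Let $f$ have the components $x_1,\dots,x_n$ and $x_ix_j$ for $i\leq d$, $i\leq j\leq n$, and take any metric of the form
$$g=\sum_{i,j\leq d}g_{ij}(x)\,dx_i\,dx_j+\sum_{i>d}dx_i^2.$$
For $i,j>d$, both $f_{ij}$ and $\Gamma_{ij}^\sigma$ vanish, so $\alpha_{ij}=0$. The $\alpha_{ij}$ with $i\leq d$, $i\leq j$, together with $f_1,\dots,f_n$, form a basis of $\cE$. So each of these metrics, which depend on $d(d+1)/2$ arbitrary functions of $n$ variables, is given by a metric operator with $\mrGamma=0$ on the same submanifold.
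\end{example}

\begin{example}\label{ex:horizontal}
The connection of $\cB$ involves only the horizontal component of $\mrGamma$ on pairs of horizontal vectors. For every metric $g$ on an open set $\cB\subset\R^n$, this component can be made to vanish by an equivariant structure of codimension zero. Let $\Gamma^\cB$ be the Christoffel function of $g$, and define matrices $\theta_x(v)$ by $\theta_x(v)w=-\frac12\Gamma^\cB_x(v,w)$. On $\cE=\R^n\times\R^{n\times n}\times\R^n$, set $\qq(u,Y,p)=u+Yp$ and $\cM=\qq^{-1}(\cB)$. In the coordinates $(x,Y,p)$ with $x=\qq$, take
$$G=g+|dY-\theta_x(dx)|^2+|dp-dx|^2.$$
Then $\qq$ is a Riemannian submersion. Its fibers are the orbits of the translations in $(Y,p)$ at fixed $x$, which are isometries of $G$ and affine maps of $\cE$. If $\bar v,\bar w$ are the horizontal lifts of constant fields $v,w$, differentiating $d\qq(\bar w)=w$ gives
$$d\qq(\rD_{\bar v}\bar w)=-(\operatorname{Hess}\qq)(\bar v,\bar w)=-\theta(v)w-\theta(w)v=\Gamma^\cB(v,w)=d\qq(\nabla_{\bar v}\bar w).$$
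So $\mrGamma(\bar v,\bar w)$ is vertical.
\end{example}

\section{Application to generic metrics}
Let $\cG$ be one of the following Baire spaces. The first is the space of smooth metrics on a given $n$-manifold $\cB$, with the $C^\infty$ topology. The second is the space of analytic metrics on $\cB=(-1,1)^n$ whose entries are power series with absolutely summable coefficients and which are positive-definite on the closed cube, with the $\ell^1$ norm. In both cases, the map taking a metric to its $r$-jet at a given point is continuous and open.

\begin{theorem}\label{theo:main}
Let $n\geq2$, and let $\cN_1,\cN_2,\dots$ be smooth Riemannian manifolds of any dimensions. There is a residual set of metrics $g\in\cG$ such that the following holds for every Riemannian submersion $\qq$ from a Riemannian manifold $\cM$ onto a nonempty open subset of $(\cB,g)$.
\begin{enumerate}
\item Every isometric immersion of $\cM$ in a homogeneous Riemannian manifold, or in one of the $\cN_j$, has codimension at least $n(n-1)/2$. More precisely, at each point of a dense open subset of $\cM$, the horizontal space has a hyperplane $L$ such that the second fundamental form is injective on the symmetric square of $L$.
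\item If $\cM\subset\cE$ has its metric given by a metric operator with $\mrGamma=0$, and the resulting submersed ambient structure is equivariant, then $\cM$ has codimension at least $n(n-1)/2$. In particular, if an open subset of $\cB$ has an affine immersion in $\R^N$ inducing the Levi-Civita connection of $g$, then $N\geq n(n+1)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a countable dense set of marked points in $\cB$, with a chart centered at each, and a countable atlas of each $\cN_j$. For a point $z$ of one of the charts of $\cN_j$, let $K_z\subset\R$ be the field generated by the values at $z$ of the entries of the metric and all their derivatives. We apply Lemma \ref{lem:category} to each chart, each marked point and each order $r$. The preimage of a meagre set under a continuous open map is meagre. So for $g$ in a residual set, the Taylor series of $g$ at every marked point satisfies
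$$t_r(g/K_z)\geq s\binom{n+r}{n}-\dim\cN_j$$
for all $r$, $j$ and $z$. Hence $\fd(g/K_z)=s$. It follows that $\fd(g/\Q)=s$, and then $\fd(g/K)=s$ for every finitely generated field $K\subset\R$.

Near any point, a homogeneous Riemannian manifold has a chart in which the Taylor coefficients of the metric lie in a finitely generated field. To see this, let $\frb$ be a complement of the isotropy algebra in the Lie algebra of the isometry group, identified with the tangent space at the point $o$. In the chart $z\mapsto\exp(z)o$, with $z\in\frb$, the squared length of $u\in\frb$ at $z$ is
$$\Big|\Big(\sum_{l\geq0}\frac{(-1)^l}{(l+1)!}\ad_z^lu\Big)_\frb\Big|^2.$$
In an orthonormal basis of $\frb$, its coefficients are polynomials over $\Q$ in the structure constants.

For (1), the set of points where a suitable $L$ exists is open. Suppose it misses a nonempty open subset of $\cM$. Since $\qq$ is an open map, this subset contains a point lying over a marked point. The Taylor series there form a formal submersion, isometric over a field $K$ with $\fd(g/K)=s$. The vectors $\Two(e_i,e_j)$ with $i\leq j\leq n-1$ are linearly dependent at all nearby points. So all their minors of size $n(n-1)/2$ have zero Taylor series, and $\rho<n(n-1)/2$ in Theorem \ref{theo:iso}. That theorem gives $\fd(g/K)<s$, a contradiction.

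For (2), the Taylor series at a point over a marked point form a formal submersion, affine over a finitely generated field $K$. Theorem \ref{theo:aff} gives $s=\fd(g/K)\leq n+c$.
\end{proof}

\begin{remark}
By the Janet--Cartan theorem \cite{Janet,Cartan27}, every point of an analytic Riemannian $n$-manifold has a neighborhood $U$ that embeds isometrically in $\R^s$. Then $U\times\R^k\subset\R^{s+k}$, with the projection to $U$, is an equivariant structure with constant metric operator. So for a generic analytic metric and each $k$, the least dimension of a Euclidean space admitting a local realization as in (1) or (2) with $k$-dimensional fibers is exactly $n(n+1)/2+k$.
\end{remark}

Manifolds are often constructed by taking submanifolds and quotients several times. This does not help either.

\begin{corollary}
Let $g$ be as in Theorem \ref{theo:main}. Let $\cM_0,\dots,\cM_l$ be Riemannian manifolds, where $\cM_0$ is homogeneous or one of the $\cN_j$, and $\cM_l$ is a nonempty open subset of $(\cB,g)$. Assume each $\cM_{i+1}$ is either isometrically immersed in $\cM_i$ or the base of a Riemannian submersion from $\cM_i$. Then the codimensions of the immersions add up to at least $n(n-1)/2$. In particular, no open subset of a homogeneous Riemannian manifold has a Riemannian submersion onto a nonempty open subset of $(\cB,g)$.
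\end{corollary}
\begin{proof}
The preimage of a submanifold under a Riemannian submersion has the same codimension, and the restriction of the map to it is again a Riemannian submersion. Riemannian submersions can be composed. By induction, $\cM_l$ is locally the base of a Riemannian submersion from a submanifold of $\cM_0$ whose codimension is the sum in question.
\end{proof}

\begin{theorem}\label{theo:pde}
Fix $n\geq2$ and $N$. There is a nonzero polynomial $\Psi$, with integer coefficients, in the $g_{ij}$ and finitely many of their derivatives, with the following property. Let $(\cM,\qq,\cB,\sfg,\R^N)$ be a submersed ambient structure with $\dim\cB=n$ and codimension less than $n(n-1)/2$. If $\sfg$ is constant, or if the structure is equivariant with $\mrGamma=0$, then the metric of $\cB$ satisfies $\Psi=0$ in every chart.
\end{theorem}
\begin{proof}
Since we can take a product of finitely many polynomials, it is enough to treat one value of $k$ and one of the two cases. In the first case, a linear change of coordinates makes $\sfg$ the identity. Suppose there is no such $\Psi$. Enumerate the nonzero integer polynomials in the Taylor coefficients of a metric as $\Psi_1,\Psi_2,\dots$. For each $l$ there are a structure, a point and a chart for which $\Psi_1\cdots\Psi_l\neq0$, and hence a formal submersion over $\R$ with this property.

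Let $R$ be the ultrapower of $\R$ by a nonprincipal ultrafilter on the indices $l$. It is an ordered field. The sequences of coefficients define series $f,G,g,\theta$ over $R$, and in the second case also $\Gamma,\Pi$ and $A_1,\dots,A_k$. The conditions of Definition \ref{def:formal}, and those of being isometric or affine, are polynomial equations and inequalities, each involving finitely many coefficients. They therefore hold over $R$. We obtain a formal submersion that is isometric or affine over a finitely generated field $K\subset R$. No $\Psi_l$ vanishes on $g$, so the coefficients of $g$ are algebraically independent over $\Q$, and $\fd(g/K)=s$. This contradicts Theorem \ref{theo:iso} or Theorem \ref{theo:aff}.
\end{proof}

\section{Discussion}
For a generic metric, the low ambient dimension offered by metric operators in \cite{Nguyen} cannot be combined with the vanishing of $\mrGamma$, either for embedded structures or for equivariant submersed ones. With a constant metric operator, no submersion at all lowers the codimension.

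One case is not covered: a nonconstant metric operator with $\mrGamma=0$ together with a submersion that is not equivariant. We do not know whether (\ref{eq:main}) holds there. This case includes spacelike submanifolds of pseudo-Euclidean spaces, where the proof of Theorem \ref{theo:iso} breaks down because the scalar product may be degenerate on $Q'$. Also, our proof of Theorem \ref{theo:pde} gives no bound on the order of $\Psi$. It would be interesting to know whether an equation exists that is independent of $N$.

\appendix
\section{Transcendence over a smooth family of fields}
The fields $K_z$ in the proof of Theorem \ref{theo:main} form an uncountable family. The following lemma lets us be generic over all of them at once.

\begin{lemma}\label{lem:category}
Let $\psi_1,\psi_2,\dots$ be smooth functions on an open set $U\subset\R^N$, and let $K_z=\Q(\psi_1(z),\psi_2(z),\dots)$ for $z\in U$. For each $d$, the set of $w\in\R^d$ whose coordinates have transcendence degree less than $d-N$ over some $K_z$ is meagre.
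\end{lemma}
\begin{proof}
Take such $w$ and $z$. Choose a list $w'$ of $d-N-1$ coordinates of $w$ such that each of the other $N+1$ coordinates $w_j$ is algebraic over $K_z(w')$. It is a simple root of its minimal polynomial. Clearing denominators, we find an integer $l$ and integer polynomials $p_j$ with
$$p_j(\psi_1(z),\dots,\psi_l(z),w',w_j)=0,\qquad\frac{\partial p_j}{\partial w_j}(\psi_1(z),\dots,\psi_l(z),w',w_j)\neq0.$$
By the implicit function theorem, these conditions define a smooth submanifold of $U\times\R^d$ of dimension $d-1$. Its projection to $\R^d$ is a countable union of compact sets of measure zero, hence meagre. There are only countably many choices of the list of coordinates, of $l$ and of the $p_j$.
\end{proof}

\end{document}
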